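# A short proof of the fixed scale limit theorem for multiscale adaptive regression models

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiscale adaptive regression model pools imaging data over neighbouring voxels, with weights that are repeatedly estimated from the same data. Its main theorem states that, at each fixed scale, the adaptive estimate is consistent and asymptotically normal and its Wald statistic has a χ² null limit. We give a short proof whose only probabilistic inputs are the classical uniform law of large numbers and the central limit theorem. We assume independent and identically distributed subjects, fixed voxels and radii, a regular working likelihood on a compact parameter set and a tuning constant of order $o(n)$. The two distributional statements also require a diverging tuning constant, a tail condition on the similarity kernel and a non-singular covariance for the pooled score. The tail condition holds for the tuning choices that were originally recommended. Gaussian examples show that neither of the last two conditions can be deleted.

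*Keywords*: Adaptive weights; Multiscale adaptive regression; Propagation–separation; Wald test; Weighted likelihood

## 1. Introduction

Effects in brain images tend to occupy contiguous regions with sharp boundaries. Pooling nearby voxels therefore reduces variance inside a region, but it introduces bias at a boundary. The propagation–separation (PS) approach of Polzehl and Spokoiny (2000, 2006) addresses this conflict by enlarging neighbourhoods gradually and discounting voxels whose current estimates disagree. Becker and Mathé (2013) analysed the approach in exponential families under a propagation condition. For studies with many subjects, Li *et al.* (2011) introduced the multiscale adaptive regression model (MARM), together with a multiscale adaptive estimation and testing (MAET) procedure. Zhu *et al.* (2014) developed a related theory for linear models with piecewise smooth coefficients and a growing number of voxels.

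Inference in the MARM rests on theorem 2 of Li *et al.* (2011), which gives consistency, asymptotic normality and a χ² limit for the Wald statistic at each fixed scale. The difficulty is that the weights depend on earlier estimates, which depend on earlier weights, and all are computed from one sample. The published account starts with a separate theorem for the voxelwise estimates. That theorem expands the similarity statistic, with remainders involving the logarithm of the number $N(\mathcal D)$ of voxels, and the tuning constant $C_n$ is then required to dominate this logarithm. The detailed assumptions and proofs are in a supplementary report (Li *et al.*, 2010).

Our aim is to prove all three conclusions directly, for general smooth working likelihoods and any fixed number of iterations. The proof rests on three observations. First, functions with a common maximizer keep that maximizer under every convex combination. The likelihood can thus be analysed once, for random weights that need not converge. Second, discarding dissimilar voxels requires only consistency and an upper bound on the estimated covariance. The root $n$ rate therefore follows at all scales before the weights of similar voxels are examined, and the similarity statistic never needs to be expanded. Third, each estimate depends on finitely many voxels, so no maximal inequality over the image and no condition on $N(\mathcal D)$ is needed.

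Several ingredients are borrowed. The distinction between separation and propagation is due to Polzehl and Spokoiny (2006). The scale-by-scale analysis and the form of the limiting weights come from theorems 1 and 3 of Li *et al.* (2011), although we use neither result. Our lemma adapts the classical arguments of Wald (1949), Jennrich (1969), Huber (1967) and White (1982). See Wang *et al.* (2004) for related results on weighted likelihoods.

We have not had access to the supplementary report. Our comparison is therefore with the published account, and we do not claim that our assumptions reproduce its conditions (C1)–(C7). Instead we state ours in full. Apart from classical likelihood regularity and conditions that appear in the published account, there are two: a tail condition on the similarity kernel and non-singularity of the pooled score covariance. Consistency needs neither, and we prove that the theorem becomes false if either is deleted.

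Section 2 defines the procedure and states the results. Section 3 gives the counterexamples, and Section 4 discusses the scope of the argument. The complete proofs are in Appendix A.

## 2. Multiscale adaptive regression model

### 2.1. Model formulation

Let $\mathcal D\subset R^3$ be a set of voxels that does not depend on $n$, and write $d$, $j$ and $k$ for its elements. We require each ball $B(d,h)=\{j\in\mathcal D:\|j-d\|\le h\}$ to be finite, which includes the finite image of Li *et al.* (2011). Subject $i=1,\dots,n$ supplies covariates $\mathbf x_i$ and measurements $\{Y_i(d):d\in\mathcal D\}$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $a^{\otimes2}=aa^{\mathrm T}$ and $\partial$ denotes differentiation in $\theta$.

A possibly misspecified working density gives

$$l_i(d,\theta)=\log p\{Y_i(d)\mid\mathbf x_i,\theta\},\qquad M_d(\theta)=E\{l_1(d,\theta)\},$$

for $\theta$ in an open set $\Theta\subset R^p$. Maximization is over a compact set $\mathcal K\subset\Theta$, and the target $\theta_*(d)$ is the maximizer of $M_d$. Put

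$$\psi_i(d)=\partial l_i\{d,\theta_*(d)\},\qquad H(d)=-E[\partial^2l_1\{d,\theta_*(d)\}].$$

We call $j$ *good* for $d$ if $\theta_*(j)=\theta_*(d)$, and *bad* for $d$ otherwise.

Let $B$ be a ball centred at $d$, and let $w=(w_j:j\in B)$ be non-negative weights with sum 1. The weighted estimate $\hat\theta$ is any measurable maximizer over $\mathcal K$ of

$$\sum_{i=1}^n\sum_{j\in B}w_j\,l_i(j,\theta).\tag{1}$$

Its covariance estimate is $\Sigma_n=\Sigma_{n,1}^{-1}\Sigma_{n,2}\Sigma_{n,1}^{-1}$, where

$$\Sigma_{n,1}=-\sum_{i=1}^n\sum_{j\in B}w_j\,\partial^2l_i(j,\hat\theta),\qquad \Sigma_{n,2}=\sum_{i=1}^n\Big\{\sum_{j\in B}w_j\,\partial l_i(j,\hat\theta)\Big\}^{\otimes2}.\tag{2}$$

With $G$ the set of voxels in $B$ that are good for $d$, define

$$\varepsilon_w=\sum_{j\in B\setminus G}w_j,\qquad H_w=\sum_{j\in G}w_jH(j),\qquad V_w=\sum_{j,k\in G}w_jw_k\,E\{\psi_1(j)\psi_1(k)^{\mathrm T}\}.$$

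Thus $\varepsilon_w$ is the total weight of the bad voxels.

### 2.2. Multiscale adaptive estimation and testing procedure

Fix radii $0=h_0<h_1<\dots<h_S$. At voxel $d$ and radius $h_s$, the MAET procedure applies expressions (1) and (2) with weights $w(d,h_s)$ on $B(d,h_s)$. We denote the results by $\hat\theta(d,h_s)$, $\Sigma_n(d,h_s)$, and so on.

The initial weights $w(d,h_0)$ put all their mass on $d$. For $s\ge1$, the weights $w(d,h_s)$ are obtained by normalizing

$$\omega(d,j;h_s)=K_{\rm loc}(\|d-j\|/h_s)\,K_{\rm st}\{D(d,j;h_{s-1})/C_n\},\qquad j\in B(d,h_s),\tag{3}$$

to have sum 1. Here $K_{\rm loc}$ and $K_{\rm st}$ are kernels, $C_n>0$ is a tuning constant and

$$D(d,j;h)=\{\hat\theta(d,h)-\hat\theta(j,h)\}^{\mathrm T}\,\Sigma_n(d,h)^{-1}\,\{\hat\theta(d,h)-\hat\theta(j,h)\}.\tag{4}$$

We always take $D(d,d;h)=0$. If either matrix in expression (2) is singular, we set $D(d,j;h)=\infty$ for $j\ne d$, with $K_{\rm st}(\infty)=0$. Under the full set of assumptions below, this event has probability tending to 0.

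Let $R:\Theta\to R^r$ be continuously differentiable, with $r\le p$. The Wald statistic for the hypothesis $R\{\theta_*(d)\}=\mathbf b_0$ is

$$W_\mu(d,h_s)=\{R(\hat\theta)-\mathbf b_0\}^{\mathrm T}\{\partial R(\hat\theta)\,\Sigma_n\,\partial R(\hat\theta)^{\mathrm T}\}^{-1}\{R(\hat\theta)-\mathbf b_0\},$$

with $\hat\theta$ and $\Sigma_n$ computed at $(d,h_s)$. As in the theorem of Li *et al.* (2011), the scale $h_s$ is fixed. Their stop checking step is treated in Sections 3.3 and 4.

### 2.3. Assumptions

Let $w^*(d,h_0)=w(d,h_0)$. For $s\ge1$, define the non-random *oracle weights* $w^*(d,h_s)$ by normalizing

$$K_{\rm loc}(\|d-j\|/h_s)\,\mathbf 1\{\theta_*(j)=\theta_*(d)\},\qquad j\in B(d,h_s).$$

The following assumptions refer to every $d\in\mathcal D$, with no uniformity in $d$.

(A1) The subjects are independent and identically distributed.

(A2) The function $l_1(d,\cdot)$ is twice continuously differentiable on $\Theta$. The suprema over $\mathcal K$ of $|l_1(d,\theta)|$, $\|\partial l_1(d,\theta)\|^2$ and $\|\partial^2l_1(d,\theta)\|$ are integrable.

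(A3) The maximizer $\theta_*(d)$ of $M_d$ over $\mathcal K$ is unique and interior, and $H(d)$ is positive definite.

(A4) Both kernels map $[0,\infty)$ into $[0,1]$ and equal 1 at 0. The kernel $K_{\rm st}$ is non-increasing, is continuous at 0 and tends to 0 at $\infty$. Also, $C_n/n\to0$.

(A5) $C_n\to\infty$, and $n^{1/2}K_{\rm st}(cn/C_n)\to0$ for every $c>0$.

(A6) The pooled score covariance $V_{w^*(d,h_s)}$ is non-singular for $s=0,\dots,S$.

Assumptions (A1)–(A3) are classical conditions for likelihood inference at a single voxel. Given assumption (A4), the tail condition in assumption (A5) is automatic when $K_{\rm st}$ has compact support, as stipulated after equation (15) of Li *et al.* (2011). It also holds for $K_{\rm st}(u)=\exp(-u)$ whenever $C_n=o\{n/\log(n)\}$, and hence for both of their recommended orders, $\log(n)$ and $n^{0.4}$.

Assumption (A6) imposes no model for the spatial correlation. It holds whenever the scores in each ball have a non-singular joint covariance matrix. It excludes only exact cancellation of the pooled score in some direction.

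### 2.4. Theoretical properties

We begin with a result that makes no reference to how the weights were constructed. Write $Z_n(j)=n^{-1/2}\sum_{i=1}^n\psi_i(j)$.

**Lemma 1.** Suppose that assumptions (A1)–(A3) hold. Fix a ball $B$ centred at $d$. Let $w$ be weights on $B$ that may depend on $n$ and on the data in any measurable way, subject to $w_d\ge1/|B|$ and $\varepsilon_w=o_p(1)$. Then

(a) $\hat\theta=\theta_*(d)+o_p(1)$;

(b) $n^{-1}\Sigma_{n,1}=H_w+o_p(1)$ and $n^{-1}\Sigma_{n,2}=V_w+o_p(1)$, and there is a constant $A$ such that $\|n\Sigma_n\|\le A$ with probability tending to 1;

(c) if also $n^{1/2}\varepsilon_w=o_p(1)$, then

$$n^{1/2}\{\hat\theta-\theta_*(d)\}=H_w^{-1}\sum_{j\in G}w_jZ_n(j)+o_p(1)=O_p(1).$$

Lemma 1 reduces consistency and the root $n$ rate to a bound on the single number $\varepsilon_w$. The division of the remaining weight between the good voxels matters only for the limiting distribution.

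The main result has the three conclusions of theorem 2 of Li *et al.* (2011). We write $\to^{\mathrm L}$ for convergence in distribution.

**Theorem 1.** Fix $d\in\mathcal D$ and $h\in\{h_0,\dots,h_S\}$.

(a) Under assumptions (A1)–(A4), $\hat\theta(d,h)\to\theta_*(d)$ in probability.

(b) Under assumptions (A1)–(A6),

$$\Sigma_{n,2}(d,h)^{-1/2}\,\Sigma_{n,1}(d,h)\,\{\hat\theta(d,h)-\theta_*(d)\}\to^{\mathrm L}N(0,\mathbf I_p).$$

(c) Under assumptions (A1)–(A6), if $R\{\theta_*(d)\}=\mathbf b_0$ and $\partial R\{\theta_*(d)\}$ has rank $r$, then $W_\mu(d,h)\to^{\mathrm L}\chi^2(r)$.

The voxelwise estimate is the case $h=h_0$ and needs no separate treatment. Part (a) allows bounded $C_n$, so it also extends corollary 1, part (a), of Li *et al.* (2011) from $h_1$ to every scale. The proof of parts (b) and (c) shows that the adaptive weights converge to the oracle weights, which explains why expression (2) may treat them as constants.

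## 3. Counterexamples

Three examples show why the restrictions in theorem 1 are present. In each, the voxels are consecutive integers on a line and the working model is $N(\theta,1)$. The interval $\mathcal K$ contains the true means in its interior. We take $S=1$, $h_1=2$ and $K_{\rm loc}(u)=(1-u)_+$, and we test the true hypothesis $\theta_*(0)=0$. Assumptions (A1)–(A3) hold throughout.

Put $U_i=\sum_jw_jY_i(j)$, and let a bar denote an average over subjects. With probability tending to 1,

$$\hat\theta=\bar U,\qquad\Sigma_{n,1}=n,\qquad\Sigma_{n,2}=\sum_i(U_i-\bar U)^2,\qquad W_\mu=\frac{n\bar U^2}{n^{-1}\sum_i(U_i-\bar U)^2}.\tag{5}$$

### 3.1. Example 1: the tail condition

Take any $K_{\rm st}$ and $C_n$ that satisfy assumption (A4) but violate the tail condition. There are then $c,\eta>0$ such that $n^{1/2}K_{\rm st}(cn/C_n)\ge\eta$ along a subsequence. Let $\mathcal D=\{0,1\}$, with independent $Y_i(0)\sim N(0,1)$ and $Y_i(1)\sim N(\Delta,1)$, where $0<\Delta<c^{1/2}$. Assumption (A6) holds.

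Since $D(0,1;h_0)/n\to\Delta^2<c$ in probability, the weight $w_1$ that voxel 0 gives to voxel 1 is at least $K_{\rm st}(cn/C_n)/3$ with probability tending to 1. Hence, with probability tending to 1 along the subsequence,

$$n^{1/2}\hat\theta(0,h_1)=n^{1/2}\bar Y(0)+n^{1/2}w_1\{\bar Y(1)-\bar Y(0)\}\ge n^{1/2}\bar Y(0)+\eta\Delta/4.$$

Along this subsequence, the lower limit of $P\{\hat\theta(0,h_1)>0\}$ exceeds $\tfrac12$, so conclusion (b) fails. Under assumption (A4), the tail condition is thus necessary for conclusion (b) to hold in all such Gaussian models.

For instance, let $K_{\rm st}(u)=\exp(-u)$, $C_n=n/\log(n)$ and $\Delta=\tfrac12$. Then $w_1=n^{-1/4+o_p(1)}$, and $W_\mu(0,h_1)\to\infty$ in probability. For the exponential kernel, the range $\log\{N(\mathcal D)\}\ll C_n\ll n$ that is mentioned by Li *et al.* (2011) is therefore not sufficient by itself.

### 3.2. Example 2: a singular pooled covariance

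Let $\mathcal D=\{-1,0,1\}$, $K_{\rm st}(u)=\exp(-u)$ and $C_n=\log(n)$. With independent standard normal $a_i$ and $b_i$, put $Y_i(0)=-a_i$ and $Y_i(\pm1)=a_i\pm b_i$. Assumptions (A1)–(A5) hold and every voxel has positive variance. However, the oracle weights $(\tfrac14,\tfrac12,\tfrac14)$ at voxel 0 give a pooled score of 0.

Write $\xi=n^{1/2}\bar a$ and $\zeta=n^{1/2}\bar b$, which are independent standard normal variables. Then

$$C_n[1-\exp\{-D(0,\pm1;h_0)/C_n\}]=(2\xi\pm\zeta)^2+o_p(1).$$

Up to a factor that does not depend on $i$, we therefore have $U_i=\alpha a_i+\beta b_i$, with $\alpha=4\xi^2+\zeta^2+o_p(1)$ and $\beta=4\xi\zeta+o_p(1)$. By expression (5),

$$W_\mu(0,h_1)=\frac{(\alpha\xi+\beta\zeta)^2}{\alpha^2+\beta^2}+o_p(1)=\xi^2\,\frac{16\xi^4+40\xi^2\zeta^2+25\zeta^4}{16\xi^4+24\xi^2\zeta^2+\zeta^4}+o_p(1).$$

The last fraction exceeds 1 almost surely, so the limit is not $\chi^2(1)$. Assumption (A6) therefore cannot be replaced by non-singularity at each voxel separately.

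### 3.3. Example 3: a data-dependent scale

Let $\mathcal D=\{0,1\}$, with independent standard normal measurements and with $K_{\rm st}$ and $C_n$ as in example 2. All six assumptions hold. The stop checking step with $S_0=0$ and threshold $\tilde C>0$ reports $W_\mu(0,h_0)$ if

$$\{\hat\theta(0,h_0)-\hat\theta(0,h_1)\}^2/\Sigma_n(0,h_0)>\tilde C,$$

and it reports $W_\mu(0,h_1)$ otherwise.

The weights $w(0,h_1)$ tend to $(\tfrac23,\tfrac13)$. Let $\xi_0$ and $\xi_1$ be independent standard normal variables, and put $T=(\xi_0-\xi_1)/\sqrt2$ and $u=(9\tilde C/2)^{1/2}$. The reported statistic converges in distribution to

$$\xi_0^2\,\mathbf 1(|T|>u)+\tfrac15(2\xi_0+\xi_1)^2\,\mathbf 1(|T|\le u).$$

Given $T$, the variables $\xi_0^2$ and $(2\xi_0+\xi_1)^2/5$ have means $1+(T^2-1)/2$ and $1+(T^2-1)/10$. The limit thus has mean $1+4u\phi(u)/5>1$, where $\phi$ is the standard normal density. Conclusion (c) therefore does not extend from fixed scales to the selected scale.

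## 4. Discussion

The limit theory of the MARM at a fixed scale follows from one lemma about weighted likelihoods and two bounds on the similarity statistic. The statistic is at least of order $n$ for a bad voxel and is $O_p(1)$ for a good voxel. The first bound can be proved without the second, which is what keeps the argument short.

Both bounds hold simultaneously for the finitely many earlier radii. The inductions in Appendix A.2 are therefore unchanged if expression (4) uses estimates and covariances from earlier radii that are chosen from the data. In particular, theorem 1 remains valid at each fixed scale when stop checking has frozen some of the estimates that enter the weights. The finally reported estimate is one of $S+1$ consistent estimates, so it is consistent, although example 3 shows that its Wald statistic may be miscalibrated.

Like the original theorem, our result concerns a given voxel and fixed differences between the parameters. It makes no claim about simultaneous approximation over a growing image or about jumps that shrink with $n$. Zhu *et al.* (2014) studied such questions for linear models.

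## Appendix A: Technical proofs

Besides the multivariate central limit theorem, Slutsky's lemma and the delta method, we use the following uniform law of large numbers (Jennrich (1969), theorem 2; Newey and McFadden (1994), lemma 2.4). Let $z_1,z_2,\dots$ be independent and identically distributed. Let $f(z,\theta)$ be measurable in $z$ and continuous in $\theta$ on a compact set $\mathcal K$, with $E\{\sup_{\mathcal K}|f(z_1,\theta)|\}<\infty$. Then $E\{f(z_1,\theta)\}$ is continuous in $\theta$ and

$$\sup_{\theta\in\mathcal K}\Big|n^{-1}\sum_{i=1}^nf(z_i,\theta)-E\{f(z_1,\theta)\}\Big|=o_p(1).$$

By assumptions (A1) and (A2), this law applies to the entries of $l_i(j,\theta)$, $\partial l_i(j,\theta)$, $\partial^2l_i(j,\theta)$ and $\partial l_i(j,\theta)\,\partial l_i(k,\theta)^{\mathrm T}$. Assumption (A2) also permits differentiation of $M_j$ under the expectation at its interior maximizer. Hence $E\{\psi_1(j)\}=0$ and $Z_n(j)=O_p(1)$.

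### A.1. Proof of lemma 1

Write $\theta_*=\theta_*(d)$ and $L_j(\theta)=n^{-1}\sum_il_i(j,\theta)$.

(a) For every realization of the weights,

$$\delta_n:=\sup_{\mathcal K}\Big|\sum_{j\in B}w_jL_j-\sum_{j\in G}w_jM_j\Big|\le\max_{j\in B}\sup_{\mathcal K}|L_j-M_j|+\varepsilon_w\max_{j\in B}\sup_{\mathcal K}|M_j|,$$

so $\delta_n=o_p(1)$. Each $M_j$ with $j\in G$ is maximized at $\theta_*$, and $\sum_{j\in B}w_jL_j$ is maximized at $\hat\theta$. Since $w_d\ge1/|B|$,

$$0\le\frac{M_d(\theta_*)-M_d(\hat\theta)}{|B|}\le\sum_{j\in G}w_j\{M_j(\theta_*)-M_j(\hat\theta)\}\le2\delta_n.$$

By continuity, compactness and uniqueness of the maximizer, $M_d(\theta_*)-M_d(\theta)$ is bounded away from 0 outside each neighbourhood of $\theta_*$. This proves part (a).

(b) The matrix $n^{-1}\Sigma_{n,1}$ is a convex combination, with coefficients $w_j$, of finitely many sample averages evaluated at $\hat\theta$. The same is true of $n^{-1}\Sigma_{n,2}$, with coefficients $w_jw_k$. By the uniform law and part (a), each average converges in probability to the corresponding expectation at $\theta_*$. The terms with a bad index have total coefficient at most $2\varepsilon_w=o_p(1)$. This gives both approximations.

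The smallest eigenvalue of $H_w$ is at least that of $H(d)/|B|$. Thus $\|H_w^{-1}\|$ is bounded by a non-random constant, as is $\|V_w\|$. The bound on $n\Sigma_n=H_w^{-1}V_wH_w^{-1}+o_p(1)$ follows.

(c) With probability tending to 1, $\hat\theta$ lies in an open ball about $\theta_*$ that is contained in $\mathcal K$. The gradient of function (1) then vanishes at $\hat\theta$, and so

$$n^{1/2}\sum_{j\in B}w_j\,\partial L_j(\theta_*)=\Big[-\int_0^1\sum_{j\in B}w_j\,\partial^2L_j\{\theta_*+t(\hat\theta-\theta_*)\}\,\mathrm dt\Big]\,n^{1/2}(\hat\theta-\theta_*).$$

As in part (b), the matrix in square brackets is $H_w+o_p(1)$. On the left, the good voxels contribute $\sum_{j\in G}w_jZ_n(j)=O_p(1)$, and the bad voxels contribute $n^{1/2}\varepsilon_w\,O_p(1)=o_p(1)$. Since $H_w^{-1}$ is bounded, part (c) follows. ∎

### A.2. Proof of theorem 1

In expression (3) we have $0\le\omega(d,j;h_s)\le\omega(d,d;h_s)=1$. Consequently $w_d(d,h_s)\ge1/|B(d,h_s)|$, as lemma 1 requires, and $w_j(d,h_s)\le\omega(d,j;h_s)$.

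*Step 1 (separation).* Suppose that assumptions (A1)–(A4) hold. We show by induction on $s$ that for every $d$ there is a $c>0$ such that, with probability tending to 1,

$$\varepsilon_{w(d,h_s)}\le|B(d,h_s)|\,K_{\rm st}(cn/C_n).\tag{6}$$

The right-hand side tends to 0 by assumption (A4). For $s=0$ the left-hand side is 0.

Suppose that the claim holds for $s-1$. Then parts (a) and (b) of lemma 1 apply at radius $h_{s-1}$ in every voxel. If $j$ is bad for $d$, then, with probability tending to 1,

$$\frac{D(d,j;h_{s-1})}{n}\ge\frac{\|\hat\theta(d,h_{s-1})-\hat\theta(j,h_{s-1})\|^2}{A}\ge\frac{\|\theta_*(d)-\theta_*(j)\|^2}{2A}>0.$$

The first inequality uses $v^{\mathrm T}\Sigma^{-1}v\ge\|v\|^2/\|\Sigma\|$ for positive definite $\Sigma$, and it is trivial if $D=\infty$. Choose $c>0$ below these lower bounds for the finitely many bad $j\in B(d,h_s)$. Since $K_{\rm st}$ is non-increasing, each such $j$ has weight at most $K_{\rm st}(cn/C_n)$. This proves inequality (6). Lemma 1, part (a), now gives conclusion (a).

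*Step 2 (propagation).* Suppose from now on that assumptions (A5) and (A6) also hold. By inequality (6) and the tail condition, lemma 1, part (c), applies at every voxel and radius. In particular,

$$n^{1/2}\{\hat\theta(d,h_s)-\theta_*(d)\}=O_p(1)\qquad\text{for all $d$ and $s$}.\tag{7}$$

We show by induction on $s$ that $w(d,h_s)\to w^*(d,h_s)$ in probability. The two are equal for $s=0$.

If the claim holds for $s-1$, then lemma 1, part (b), and assumption (A6) show that $n\Sigma_n(d,h_{s-1})$ has a non-singular limit in probability. For $j$ good for $d$, expressions (4) and (7) then give $D(d,j;h_{s-1})=O_p(1)$. Since $C_n\to\infty$, the factor $K_{\rm st}\{D(d,j;h_{s-1})/C_n\}$ tends to 1 in probability. For bad $j$ it tends to 0, by step 1. Normalizing expression (3) completes the induction.

*Step 3 (limiting distributions).* Fix $d$ and $s$ and suppress them from the notation. Put $H=H_{w^*}$ and $V=V_{w^*}$. Step 2 and lemma 1 give

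$$n^{-1}\Sigma_{n,1}=H+o_p(1),\qquad n^{-1}\Sigma_{n,2}=V+o_p(1),\qquad n^{1/2}(\hat\theta-\theta_*)=H^{-1}Q_n+o_p(1),$$

where

$$Q_n=n^{-1/2}\sum_{i=1}^n\sum_{j\in G}w_j^*\,\psi_i(j).$$

The oracle weights are non-random, so $Q_n\to^{\mathrm L}N(0,V)$ by the central limit theorem. The statistic in conclusion (b) equals $V^{-1/2}Q_n+o_p(1)$, which proves that conclusion.

Finally, let $J=\partial R(\theta_*)$ and $\Gamma=JH^{-1}VH^{-1}J^{\mathrm T}$. The matrix $\Gamma$ is positive definite because $J$ has rank $r$. Under the null hypothesis, the delta method gives $n^{1/2}\{R(\hat\theta)-\mathbf b_0\}\to^{\mathrm L}N(0,\Gamma)$. Moreover, $n\,\partial R(\hat\theta)\,\Sigma_n\,\partial R(\hat\theta)^{\mathrm T}\to\Gamma$ in probability. Hence $W_\mu\to^{\mathrm L}\chi^2(r)$, which is conclusion (c). ∎
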